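\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NEgap}{\textup{\texttt{NE-gap}}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\title{Gradient play in Markov potential games:\\ a short proof of the sample complexity bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sample complexity theorem of Zhang, Ren and Li for decentralized, model-based gradient play in Markov potential games. The algorithm and the assumptions are unchanged, and every parameter choice allowed by their theorem is covered. Smoothness follows by counting the factors in the probability of a trajectory. One inequality relates the gain in potential to the Nash gap of the current policy, and one exponential supermartingale controls all the estimators. The argument also lowers the sample bound for this algorithm from $\widetilde O(\epsilon^{-6})$ to $\widetilde O(\epsilon^{-5})$, and yields the convergence rate of exact gradient play.
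\end{abstract}

\section{Introduction}
In multi-agent reinforcement learning, an agent often sees only the state, its own action and its own reward. Markov potential games (MPGs) are a class of stochastic games (SGs) in which this is enough to learn a Nash equilibrium (NE). Zhang, Ren and Li \cite[Theorem 5]{ZRL} give a finite-sample guarantee for a natural method: each agent fits a model to one trajectory, computes its policy gradient in that model, and takes a projected gradient step.

Their proof uses four lemmas in the main text, and three auxiliary theorems, eight lemmas and three corollaries in the appendices. These address three questions: 1) What is lost by forcing agents to explore? 2) How much does an inexact, simultaneous update raise the potential? 3) How accurate is a model fitted to one trajectory? Each question turns out to have a short answer.

\medskip
\noindent\textbf{Contributions.} We prove their guarantee under weaker conditions on the stepsize, the number of iterations and the trajectory length (Theorem \ref{thm:main}). Beyond calculus and linear algebra, the only result used without proof is Hoeffding's lemma. There are three simplifications.
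\begin{itemize}
\item The probability of a trajectory is a product of factors that are affine in the policies. Counting these factors gives the required smoothness constant (Lemma \ref{lem:smooth}). This replaces the differentiation of $Q$-functions, visitation distributions and resolvents.
\item Comparing the projected step with one test point bounds the progress in terms of the first-order gap at the current policy (Lemma \ref{lem:progress}). No gradient mapping is needed, and stationarity need not be transferred to the next iterate. Exact and sampled gradients are treated together.
\item All the estimators are averages over a random number of visits, and one bound covers them (Lemma \ref{lem:average}). The trajectory is not split into interleaved martingales, and unvisited pairs need no separate argument.
\end{itemize}
We also repair a dropped factor in the original treatment of exploration (Remark \ref{rmk:factor}). Finally, the $\widetilde O$ summary that closes the original theorem is linear in the number of agents, although the explicit bounds it summarizes multiply to a quadratic. We obtain the linear summary with a different stepsize (Proposition \ref{prop:linear}).

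\medskip
\noindent\textbf{Comparison to other works on NE learning for MPGs:}
The closest work is \cite{ZRL}, which is the source of the algorithm, the averaged model, and the plan of combining gradient domination with ascent of the potential. We know of no other proof of its theorem. Leonardos et al.\ \cite{LOPP} analyze Monte Carlo gradients through the Moreau envelope. Ding et al.\ \cite{DWZJ} analyze a $Q$-function update through a second-order performance difference lemma. Barakat et al.\ \cite{BPV} treat general utilities with minibatch gradients, using smoothness and the gradient mapping. These three works reach $\epsilon^{-5}$ for their own algorithms (\cite{LOPP} in its revised version), so that exponent is not new for MPGs. Etesami \cite{Etesami} proves high-probability bounds for natural policy gradient. None of these results concerns the model-based estimator studied here.

Our tools have earlier sources. Lemma \ref{lem:pdl} is due to Kakade and Langford \cite{KL}, and the second half of the proof of Lemma \ref{lem:dom} is the gradient domination argument of \cite{AKLM,BR}. Differentiating trajectory probabilities is standard for smooth single-agent policy classes, e.g.\ \cite{YGL}. Lemma \ref{lem:progress} combines the three-point property of proximal steps \cite{CT} with Nesterov's device of testing a quadratic model along a segment \cite{Nesterov}. The Cauchy--Schwarz step in Lemma \ref{lem:average} is de la Pe\~na's \cite{Pena}, in the sub-Gaussian form of Bercu and Touati \cite[(4.6)]{BT}. The passage from model error to gradient error is the usual simulation argument \cite{KS}, also used in \cite{ZRL}. All of these steps are proved below.

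\section{Problem setting and preliminaries}
An SG has $n$ agents, a finite state space $\cS$, finite action sets $\cA_i$, a transition kernel $P(s'|s,a)$ and rewards $r_i(s,a)\in[0,1]$, where $a=(a_1,\dots,a_n)$. The discount factor is $\gamma\in[0,1)$ and the initial distribution is $\rho$. We abbreviate
\[
H=\frac1{1-\gamma},\qquad S=|\cS|,\qquad A=\max_i|\cA_i|,\qquad B=\sum_i|\cA_i|\le nA .
\]
A policy of agent $i$ is a point $\theta_i\in\cX_i=\Delta(\cA_i)^{\cS}$, with rows $\theta_i(s)$ and entries $\theta_i(a_i|s)$. Given the state, the agents draw their actions independently. Let $U_i$ be the uniform policy. For $\alpha\in[0,1]$, the \emph{$\alpha$-greedy} policies form the set $\cX_i^\alpha=(1-\alpha)\cX_i+\alpha U_i$. Put $\cX=\prod_i\cX_i$ and $\cX^\alpha=\prod_i\cX_i^\alpha$. Unmarked norms are Euclidean.

For $\theta\in\cX$, define the value, the total reward and the visitation distribution by
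\begin{gather*}
V_i^\theta(s)=\bE^\theta\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J_i(\theta)=\sum_s\rho(s)V_i^\theta(s),\\
d_\theta(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\theta(s_t=s),\qquad s_0\sim\rho .
\end{gather*}

\begin{defi}[Nash gap]
Let $\NEgap(\theta)=\max_i\max_{y\in\cX_i}\big(J_i(y,\theta_{-i})-J_i(\theta)\big)$. A policy is an $\epsilon$-NE if its gap is at most $\epsilon$, and an NE if its gap is zero.
\end{defi}

As in \cite{ZRL}, the following assumption is in force throughout.
\begin{assump}\label{as:positive}
$d_\theta(s)>0$ for all $s\in\cS$ and $\theta\in\cX$.
\end{assump}
By compactness, $M=\max_{\theta,\theta',s}d_\theta(s)/d_{\theta'}(s)$ is finite. Clearly $M\ge1$.

\medskip
\noindent\textbf{The averaged model:} Let $\overline r_i(s,a_i)$ and $\overline P_i(s'|s,a_i)$ be the averages of $r_i$ and $P$ over the other agents' actions under $\theta$. Let $\overline P_\cS(s'|s)$ be the average of $P$ over all actions. Then
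\begin{equation}\label{eq:bellman}
\begin{split}
Q_i^\theta(s,a_i)&=\overline r_i(s,a_i)+\gamma\sum_{s'}\overline P_i(s'|s,a_i)\ip{\theta_i(s')}{Q_i^\theta(s',\cdot)},\\
d_\theta&=(1-\gamma)\rho+\gamma\overline P_\cS^{\top}d_\theta ,
\end{split}
\end{equation}
where the \emph{averaged $Q$-function} $Q_i^\theta(s,a_i)$ is agent $i$'s value when it starts at $s$ with action $a_i$. We have $V_i^\theta(s)=\ip{\theta_i(s)}{Q_i^\theta(s,\cdot)}$, and $J_i$, $V_i^\theta$, $Q_i^\theta$ all lie in $[0,H]$.

\begin{lemma}[Performance difference]\label{lem:pdl}
If $\theta'=(y,\theta_{-i})$ with $y\in\cX_i$, then
\[
J_i(\theta')-J_i(\theta)=H\sum_sd_{\theta'}(s)\ip{y(s)-\theta_i(s)}{Q_i^\theta(s,\cdot)} .
\]
\end{lemma}
\begin{proof}
By telescoping, the left side is $\bE^{\theta'}\sum_t\gamma^t[r_i(s_t,a_t)+\gamma V_i^\theta(s_{t+1})-V_i^\theta(s_t)]$. Given $s_t=s$, the bracket has mean $\ip{y(s)-\theta_i(s)}{Q_i^\theta(s,\cdot)}$.
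\end{proof}

\section{Gradient play for general stochastic games}
Letting $y$ tend to $\theta_i$ along a segment in Lemma \ref{lem:pdl} shows that the derivative of $J_i$ in a feasible direction $u_i$ of agent $i$ is $\ip{g_i(\theta)}{u_i}$, where
\[
g_i(\theta)(s,a_i)=H\,d_\theta(s)\,Q_i^\theta(s,a_i).
\]
With $g=(g_1,\dots,g_n)$, exact gradient play is $\theta^{(k+1)}=\Proj_\cX(\theta^{(k)}+\eta g(\theta^{(k)}))$.

\subsection{Gradient domination under forced exploration}
For $\theta\in\cX^\alpha$, define the \emph{first-order gap}
\[
G_\alpha(\theta)=\max_i\max_{y\in\cX_i^\alpha}\ip{g_i(\theta)}{y-\theta_i}\ \in[0,H^2].
\]

\begin{lemma}[Gradient domination]\label{lem:dom}
For $\theta\in\cX^\alpha$, we have $\NEgap(\theta)\le MG_\alpha(\theta)+\alpha MH$.
\end{lemma}
\begin{proof}
Fix $i$ and $\theta_{-i}$, and regard $J_i$, $Q_i$ and $d$ as functions of agent $i$'s policy. Let $y^*\in\cX_i$ be a best response and let $y=(1-\alpha)y^*+\alpha U_i$.

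Put $w(s)=\ip{y^*(s)-U_i(s)}{Q_i^{y^*}(s,\cdot)}$. Then $w(s)\ge0$: otherwise, by Lemma \ref{lem:pdl} and Assumption \ref{as:positive}, making row $s$ uniform would improve $y^*$. Applying Lemma \ref{lem:pdl} twice,
\begin{align*}
J_i(y^*)-J_i(y)&=\alpha H\sum_sd_y(s)w(s)\le\alpha MH\sum_sd_{U_i}(s)w(s)\\
&=\alpha M\big(J_i(y^*)-J_i(U_i)\big)\le\alpha MH .
\end{align*}
Next put $v(s)=\max_{z\in\cX_i^\alpha}\ip{z(s)-\theta_i(s)}{Q_i^\theta(s,\cdot)}\ge0$. The rows of $z$ can be chosen independently, so Lemma \ref{lem:pdl} gives
\[
J_i(y)-J_i(\theta_i)\le H\sum_sd_y(s)v(s)\le MH\sum_sd_\theta(s)v(s)\le MG_\alpha(\theta).
\]
Add the two bounds.
\end{proof}

At $\alpha=0$, the lemma says that a stationary policy, meaning one with $G_0(\theta)=0$, is an NE. The converse is immediate, so this recovers \cite[Theorem 1]{ZRL}.

\begin{rmk}\label{rmk:factor}
The proof in \cite{ZRL} bounds the cost of exploration through $\ip{g_i}{y-U_i}$, but omits the factor $H$ of $g_i$ when expanding this product. With the factor restored, that argument gives $2\alpha MH^2$, which is too large for the prescribed $\alpha=\epsilon/(6MH)$. Lemma \ref{lem:dom} shows that the prescribed value is nevertheless sufficient.
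\end{rmk}

\section{Gradient play for Markov potential games}
\begin{defi}[Markov potential game]\label{def:mpg}
An SG is an MPG if there is a function $\Phi:\cX\to[\Phi_{\min},\Phi_{\max}]$ such that, for every $i$, the difference $\Phi-J_i$ does not depend on $\theta_i$. We write $D=\Phi_{\max}-\Phi_{\min}$.
\end{defi}
This includes the MPGs of \cite{LOPP}. It also includes those of \cite{ZRL}, where in addition
\begin{equation}\label{eq:stage}
\Phi(\theta)=\bE^\theta\sum_{t\ge0}\gamma^t\phi(s_t,a_t),\qquad D=H(\max\phi-\min\phi)
\end{equation}
for a stage potential $\phi$.

\subsection{Global convergence}
Given $\alpha$, call a stepsize $\eta\in(0,H^{-2}]$ \emph{admissible} if
\begin{equation}\label{eq:model}
\Phi(\theta')-\Phi(\theta)\ge\ip{g(\theta)}{\theta'-\theta}-\frac{\|\theta'-\theta\|^2}{2\eta}\qquad\text{for all }\theta,\theta'\in\cX^\alpha .
\end{equation}

\begin{lemma}[Smoothness, proof in Appendix \ref{apdx:smooth}]\label{lem:smooth}
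Every positive $\eta\le1/(2H^3B)$ is admissible, for every $\alpha$.
\end{lemma}

\begin{lemma}[One-step progress, proof in Appendix \ref{apdx:progress}]\label{lem:progress}
Let $\eta$ be admissible, let $\theta\in\cX^\alpha$, and let $\theta^+=\Proj_{\cX^\alpha}(\theta+\eta\widehat g)$ for an arbitrary vector $\widehat g$. Then
\[
G_\alpha(\theta)^2\le\frac{4S}{\eta}\big(\Phi(\theta^+)-\Phi(\theta)\big)+2S\|\widehat g-g(\theta)\|^2 .
\]
\end{lemma}

The rate for exact gradients follows at once.

\begin{theorem}\label{thm:exact}
In an MPG, exact gradient play with $\eta=1/(2H^3B)$ satisfies
\[
\sum_{k\ge0}\NEgap(\theta^{(k)})^2\le8M^2SBH^3D .
\]
\end{theorem}
\begin{proof}
Apply Lemmas \ref{lem:dom}--\ref{lem:progress} with $\alpha=0$ and $\widehat g=g(\theta^{(k)})$, and sum over $k$.
\end{proof}
Thus the gap tends to zero, and its mean square over $T\ge8M^2SBH^3D/\epsilon^2$ iterations is at most $\epsilon^2$. This is \cite[Theorem 3]{ZRL} with $8$ in place of $64$.

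\subsection{Sample-based learning: algorithm and sample complexity}
The sampling assumption is that of \cite{ZRL}.
\begin{assump}[Exploration of states]\label{as:explore}
There are an integer $\tau\ge1$ and $\sigma_S\in(0,1)$ such that
$\Pr^\theta(s_\tau=s'\mid s_0=s,\,a_{i,0}=a_i)\ge\sigma_S$ for all $\theta,i,s,a_i,s'$.
\end{assump}
If the bound holds conditionally on each initial joint action, then it holds in this form by averaging.

The algorithm of \cite{ZRL} starts from any $\theta^{(0)}\in\cX$. Round $k=0,\dots,T_G-1$ consists of three steps, with $\theta=\theta^{(k)}$.

\smallskip
\noindent\textbf{Step 1: fit the averaged model.} The agents play $\theta$ at times $0,\dots,T_J$, starting from $s_0\sim\rho$. Agent $i$ computes
\begin{itemize}
\item $\widehat r_i(s,a_i)$, the average of $r_i(s_t,a_t)$ over $t\le T_J$ with $(s_t,a_{i,t})=(s,a_i)$;
\item $\widehat P_i(s'|s,a_i)$, the average of $\mathbf 1\{s_{t+1}=s'\}$ over $t<T_J$ with $(s_t,a_{i,t})=(s,a_i)$;
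\item $\widehat P_\cS(s'|s)$, the average of $\mathbf 1\{s_{t+1}=s'\}$ over $t<T_J$ with $s_t=s$.
\end{itemize}
A pair or state not visited before time $T_J$ is assigned a self-loop and zero reward.\footnote{Some visit counts in the displayed estimators of \cite{ZRL} start at $t=1$. We start them at $t=0$, as the proofs there do and as is needed for the rows to sum to one.}

\smallskip
\noindent\textbf{Step 2: evaluate the policy.} Agent $i$ solves \eqref{eq:bellman} with the fitted model to obtain $\widehat Q_i$ and $\widehat d$. It sets $\widehat g_i(s,a_i)=H\widehat d(s)\widehat Q_i(s,a_i)$.

\smallskip
\noindent\textbf{Step 3: take a projected step.} Agent $i$ sets $\theta_i^{(k+1)}=\Proj_{\cX_i^\alpha}(\theta_i+\eta\widehat g_i)$. Jointly, this is $\theta^{(k+1)}=\Proj_{\cX^\alpha}(\theta+\eta\widehat g)$.

\begin{theorem}[Sample complexity]\label{thm:main}
Consider an MPG satisfying Assumptions \ref{as:positive} and \ref{as:explore}. Let $\epsilon\in(0,H)$, $\delta\in(0,1)$ and $\alpha=\epsilon/(6MH)$. Let $0<\eta\le1/(2H^3B)$, or let $\eta$ be any other admissible stepsize. Suppose the positive integers $T_G,T_J$ satisfy
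\[
T_G\ge\frac{12M^2SD}{\eta\epsilon^2},\qquad
T_J\ge\tau+\frac{288\,\tau M^3S^3ABH^7}{\sigma_S\,\epsilon^3}\log\frac{6T_GS^2B}{\delta}.
\]
Then, with probability at least $1-\delta$,
\[
\frac1{T_G}\sum_{k=1}^{T_G}\NEgap(\theta^{(k)})^2\le\epsilon^2 .
\]
In particular, one of the iterates is an $\epsilon$-NE.
\end{theorem}
For $\epsilon\ge H$ the conclusion is automatic, because no gap exceeds $H$.

\medskip
\noindent\textbf{Proof Sketch:} The trajectory length ensures that $\|\widehat g-g\|^2\le\epsilon^2/(6M^2S)$ in rounds $1,\dots,T_G$. Lemma \ref{lem:progress} then telescopes, and Lemma \ref{lem:dom} converts first-order gaps into Nash gaps at a cost of $\epsilon/6$. The full proof is in Appendices \ref{apdx:error} and \ref{apdx:main}.

\medskip
\noindent\textbf{Comparison with the original statement:} Theorem 5 of \cite{ZRL} has the same $\alpha$ and the same conclusion. It assumes $\eta\le1/(4H^3B)$ and
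\[
T_G\ge\frac{648M^2SD}{\eta\epsilon^2},\qquad
T_J\ge\tau+\frac{206976\,\tau nM^4S^3A^3H^8}{\sigma_S^2\,\epsilon^4}\log\frac{16\tau T_GS^2B}{\delta}.
\]
These conditions imply ours, since $B\le nA$ and each of $A$, $M$, $\tau$, $1/\sigma_S$ and $H/\epsilon$ is at least $1$.

To count samples, let $\widetilde O$ hide logarithms and polynomial factors in $H$, $S$, $A$, $M$, $D$, $\tau$ and $1/\sigma_S$. The original theorem ends by summarizing $T_JT_G$ as $\widetilde O(n/\epsilon^6)$ for a suitable stepsize, and offers $\eta=1/(4H^3B)$ as an example. At that stepsize, both of its bounds carry a factor $n$, so their product is in fact $\widetilde O(n^2/\epsilon^6)$. Theorem \ref{thm:main} gives $\widetilde O(n^2/\epsilon^5)$ there, and we do not claim linearity in $n$ for that stepsize. A different one does give the stated summary.

\begin{prop}[Proof in Appendix \ref{apdx:linear}]\label{prop:linear}
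For an MPG of the form \eqref{eq:stage} and $\alpha>0$, the stepsize $\eta=\alpha/(AH(H+D))$ is admissible. With this stepsize, Theorem \ref{thm:main} needs only $T_JT_G=\widetilde O(n/\epsilon^6)$ samples.
\end{prop}
The hidden dependence on $D$ is quadratic for this choice, instead of linear.

\section{Conclusion and Discussion}
The guarantee for sample-based gradient play reduces to one telescoping inequality and one concentration bound. The optimization argument uses only the norm of the gradient error, so it applies to any other estimator whose error can be bounded. We have not optimized the powers of $S$ and $H$. We also leave open whether this algorithm can attain linear dependence on $n$ together with the rate $\epsilon^{-5}$.

\appendix

\section{Proof of Lemma \ref{lem:smooth}}\label{apdx:smooth}
\begin{proof}
Let $u=\theta'-\theta$ and $b_j=\max_s\|u_j(s)\|_1\le\sqrt{|\cA_j|}\,\|u_j\|$. For $\lambda\in[0,1]^n$, put $\theta_j^\lambda=\theta_j+\lambda_ju_j$. Under $\theta^\lambda$, the path $(s_0,a_0,\dots,s_t,a_t)$ has probability
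\begin{equation}\label{eq:path}
p=\rho(s_0)\prod_{l<t}P(s_{l+1}|s_l,a_l)\prod_{l\le t}\prod_j\theta_j^\lambda(a_{j,l}|s_l).
\end{equation}
Each $\lambda_j$ occurs in $t+1$ affine factors. Writing $\partial_j=\partial/\partial\lambda_j$, we see that $\partial_j\partial_ip$ is a sum of at most $(t+1)^2$ products, each with one policy factor replaced by $u_i$ and another by $u_j$. Sum the absolute value of such a product over all paths, from the last variable to the first. The unchanged factors sum to $1$, and the replaced ones to at most $b_i$ and $b_j$. Since $|r_i|\le1$,
\[
|\partial_j\partial_iJ_i(\theta^\lambda)|\le b_ib_j\sum_{t\ge0}(t+1)^2\gamma^t=(1+\gamma)H^3b_ib_j\le2H^3b_ib_j .
\]
The same count gives uniform convergence of the differentiated series, which justifies differentiating term by term.

By Definition \ref{def:mpg}, $\partial_i\Phi(\theta^\lambda)=\partial_iJ_i(\theta^\lambda)$. Taylor's formula along the diagonal of $[0,1]^n$, followed by Cauchy--Schwarz, gives
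\[
\Phi(\theta')-\Phi(\theta)-\ip{g(\theta)}{u}\ge-H^3\Big(\sum_jb_j\Big)^2\ge-H^3B\|u\|^2\ge-\frac{\|u\|^2}{2\eta}.
\]
The condition $\eta\le H^{-2}$ is clear.
\end{proof}

\section{Proof of Lemma \ref{lem:progress}}\label{apdx:progress}
\begin{proof}
Write $g=g(\theta)$, $G=G_\alpha(\theta)$ and $q(y)=\ip{g}{y-\theta}-\|y-\theta\|^2/(2\eta)$. For $y\in\cX^\alpha$, the projection satisfies $\ip{\theta+\eta\widehat g-\theta^+}{y-\theta^+}\le0$. Expanding $q$ at $\theta^+$ therefore gives
\begin{align*}
q(y)-q(\theta^+)&=\Big\langle g-\frac{\theta^+-\theta}{\eta},\,y-\theta^+\Big\rangle-\frac{\|y-\theta^+\|^2}{2\eta}\\
&\le\ip{g-\widehat g}{y-\theta^+}-\frac{\|y-\theta^+\|^2}{2\eta}\le\frac\eta2\|g-\widehat g\|^2 .
\end{align*}
Choose $z\in\cX^\alpha$ that differs from $\theta$ in at most one agent's policy and has $\ip{g}{z-\theta}=G$. Then $\|z-\theta\|^2\le2S$. Take $y=\theta+c(z-\theta)$ with $c=\eta G/(2S)$, which lies in $[0,1]$ because $\eta G\le\eta H^2\le1$. By the last display and \eqref{eq:model},
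\[
\frac{\eta G^2}{4S}=cG-\frac{c^2S}{\eta}\le q(y)\le\Phi(\theta^+)-\Phi(\theta)+\frac\eta2\|g-\widehat g\|^2 .\qedhere
\]
\end{proof}

\section{Bounding the gradient estimation error}\label{apdx:error}
Hoeffding's lemma \cite{Hoeffding} states that a random variable $Y\in[0,1]$ with mean $m$ satisfies $\bE e^{\lambda(Y-m)}\le e^{\lambda^2/8}$ for all real $\lambda$.

\begin{lemma}[Averages over random visits]\label{lem:average}
Let $(\cF_t)$ be a filtration, let $I_t\in\{0,1\}$ be $\cF_t$-measurable, and let $Y_t\in[0,1]$ be $\cF_{t+1}$-measurable. Suppose that, for constants $m,\sigma$ and all $t\ge0$,
\[
\bE[Y_t\mid\cF_t]=m\ \text{ on }\{I_t=1\},\qquad\Pr(I_{t+\tau}=1\mid\cF_t)\ge\sigma .
\]
Put $N=\sum_{t<T}I_t$ and $Z=\sum_{t<T}I_t(Y_t-m)$. Then for $0<x\le1/2$,
\[
\Pr(|Z|\ge xN)\le2\exp\big(-\sigma x^2(T/\tau-1)/2\big).
\]
Outside this event, $N\ge1$ and the average of $Y_t$ over the $N$ visits is within $x$ of $m$.
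\end{lemma}
\begin{proof}
Hoeffding's lemma and successive conditioning give $\bE e^{\pm4xZ-2x^2N}\le1$. By Markov's inequality and Cauchy--Schwarz,
\[
\Pr(\pm Z\ge xN)\le\bE\big[e^{\pm2xZ-x^2N}\,e^{-x^2N}\big]\le\big(\bE e^{-2x^2N}\big)^{1/2}.
\]
We have $N\ge I_\tau+I_{2\tau}+\dots+I_{K\tau}$, where $K=\lceil T/\tau\rceil-1$. Conditioning successively again, and using $1-e^{-2x^2}\ge x^2$,
\[
\bE e^{-2x^2N}\le\big(1-\sigma(1-e^{-2x^2})\big)^K\le e^{-\sigma x^2K}.\qedhere
\]
\end{proof}

\begin{lemma}[Gradient error]\label{lem:error}
Let $\theta\in\cX^\alpha$, $\sigma=\alpha\sigma_S/A$ and $0<x\le1/2$. A round played with $\theta$ gives $\|\widehat g-g(\theta)\|^2\le4BS^2H^6x^2$, except with probability at most
\[
6S^2B\exp\big(-\sigma x^2(T_J/\tau-1)/2\big).
\]
\end{lemma}
\begin{proof}
The estimators in Step 1 have $SB+S^2B+S^2\le3S^2B$ entries in all. Apply Lemma \ref{lem:average} to each, with $I_t$ the visit indicator, $Y_t$ the quantity being averaged, and $T\in\{T_J,T_J+1\}$. Take $\cF_t$ to be generated by $s_0,a_0,\dots,a_{t-1},s_t$, together with $a_{i,t}$ in the case of $\widehat r_i$ and $\widehat P_i$. Then $m$ is the corresponding entry of the averaged model. The visit condition holds by Assumption \ref{as:explore} and $\theta_i(a_i|s)\ge\alpha/A$. So, except with the stated probability, every pair is visited and every entry is accurate to within $x$.

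On this event, subtracting \eqref{eq:bellman} from its fitted version gives
\[
\|\widehat Q_i-Q_i^\theta\|_\infty\le x+\gamma SHx+\gamma\|\widehat Q_i-Q_i^\theta\|_\infty,\qquad
\|\widehat d-d_\theta\|_1\le Sx+\gamma\|\widehat d-d_\theta\|_1 .
\]
Since $1+\gamma H=H$, these two errors are at most $SH^2x$ and $SHx$. Now
\[
\widehat g_i-g_i=H\big[\widehat d\,(\widehat Q_i-Q_i^\theta)+(\widehat d-d_\theta)\,Q_i^\theta\big],
\]
and $\widehat d$ is a probability vector. Hence $\sum_s|(\widehat g_i-g_i)(s,a_i)|\le2SH^3x$ for each of the $B$ pairs $(i,a_i)$. Square these bounds and add them, using $\|\cdot\|\le\|\cdot\|_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{apdx:main}
\begin{proof}
For the analysis, run one extra round $k=T_G$. This does not affect $\theta^{(1)},\dots,\theta^{(T_G)}$, all of which lie in $\cX^\alpha$. Set $x^2=\epsilon^2/(24M^2S^3BH^6)\le1/24$ and $\sigma=\alpha\sigma_S/A$. The hypothesis on $T_J$ is exactly
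\[
\frac{\sigma x^2}{2}\Big(\frac{T_J}{\tau}-1\Big)\ge\log\frac{6T_GS^2B}{\delta}.
\]
Apply Lemma \ref{lem:error} to each round $k=1,\dots,T_G$, conditionally on the earlier rounds. With probability at least $1-\delta$, all these rounds have $\|\widehat g-g\|^2\le\epsilon^2/(6M^2S)$. On that event, summing Lemma \ref{lem:progress} gives
\[
\frac1{T_G}\sum_{k=1}^{T_G}M^2G_\alpha(\theta^{(k)})^2\le\frac{4M^2SD}{\eta T_G}+\frac{\epsilon^2}{3}\le\frac{2\epsilon^2}{3}\le\Big(\frac{5\epsilon}{6}\Big)^2 .
\]
By Lemma \ref{lem:dom}, $\NEgap(\theta^{(k)})\le MG_\alpha(\theta^{(k)})+\epsilon/6$. The triangle inequality now bounds the root mean square of the Nash gaps by $5\epsilon/6+\epsilon/6=\epsilon$.
\end{proof}

\section{Proof of Proposition \ref{prop:linear}}\label{apdx:linear}
\begin{proof}
Shift $\phi$ so that $0\le\phi\le D/H$, which changes $\Phi$ by a constant. Let $\theta,\theta'\in\cX^\alpha$ and $u=\theta'-\theta$, and differentiate \eqref{eq:path} along $\theta^\lambda=\theta+\lambda u$, $\lambda\in[0,1]$. With $\xi_{j,l}=u_j(a_{j,l}|s_l)/\theta_j^\lambda(a_{j,l}|s_l)$,
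\[
p''=p\Big[\Big(\sum_{j,\,l\le t}\xi_{j,l}\Big)^2-\sum_{j,\,l\le t}\xi_{j,l}^2\Big]\ge-p\sum_{j,\,l\le t}\xi_{j,l}^2 .
\]
Every entry of $\theta^\lambda$ is at least $\alpha/A$, so $\bE^{\theta^\lambda}\xi_{j,l}^2\le(A/\alpha)\|u_j\|^2$. Therefore
\[
\frac{d^2}{d\lambda^2}\Phi(\theta^\lambda)\ge-\frac DH\cdot\frac A\alpha\|u\|^2\sum_{t\ge0}(t+1)\gamma^t=-\frac{DHA}{\alpha}\|u\|^2\ge-\frac{\|u\|^2}{\eta}.
\]
Taylor's formula gives \eqref{eq:model}, and $\eta\le H^{-2}$ is clear. In Theorem \ref{thm:main} we may now take $T_G=1+\lfloor72M^3SAH^2D(H+D)/\epsilon^3\rfloor$ and $T_J=\widetilde O(n/\epsilon^3)$.
\end{proof}

\end{document}
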